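# The Exact Value of Gradient Diversity for SGD Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamza and Goel (2026) modulate the learning rate of SGD by Curvature-Weighted Gradient Diversity (CWGD), a measure of how much the gradients in a mini-batch disagree. We ask how much *any* learning-rate rule can gain from such disagreement, compared with the best schedule fixed in advance.

For strongly convex quadratics with additive noise, we find the exact optimal constant in the $1/T$ last-iterate loss for every diversity signal and every batch size. The lower bound holds even for rules that see future signals. For noise with i.i.d. coordinates of variance $\sigma^2$ and Fisher information $\iota$, the gain is at most $\sigma^2\iota$, whatever the curvature. A nonnegative scalar learning rate attains this ceiling as the batch grows. For a diagonal Hessian, CWGD alone gives a strict gain exactly when such noise is non-Gaussian. At large batch size, however, it removes only a rank-one part of the noise covariance.

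We also give a Hessian-free rule that reduces the noise term on smooth nonconvex objectives under unknown symmetric noise. Finally, we explain the $1.26\times$ improvement reported for CWGD-Cosine: it matches the factor $2^{1/3}$ obtained by halving a cosine schedule.

## 1. Introduction

A mini-batch supplies a mean gradient and the deviations of its members from that mean. SGD uses the mean and discards the deviations. Hamza and Goel [1] compress them into one number, CWGD, and divide a cosine schedule by $1+\alpha\,\mathrm{CWGD}_t/\mathrm{CWGD}_0$. They ask whether the benefit can reach a factor $\rho(\kappa)$ that grows with the condition number.

Their modulation both reacts to the batch and lowers the average step. To isolate the first effect, we compare the best rule that sees a signal with the best rule that sees nothing.

A signal can help in two ways. It can show that a batch is unusually reliable, which calls for a longer step. It can also predict part of the error in the batch mean. A scalar step cannot subtract that error, but it can make the predicted errors of different batches cancel. The two uses compete, since the reliable batches may all err in the same direction. We solve this trade-off exactly.

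**Contributions.**

1. We determine the optimal asymptotic loss for an arbitrary diversity signal (Theorem 4.1).
2. We prove that Fisher information is a sharp ceiling on the gain, and compute how much of it CWGD retains (Theorem 4.3).
3. We characterise when CWGD has no value (Corollary 4.4).
4. We give a balancing rule with a finite-horizon nonconvex guarantee (Theorem 5.1).
5. We derive the improvement factor of CWGD-Cosine under Gaussian noise (Proposition 6.1).

**What this paper does not claim.** The optimal constants are for fixed dimension and $T\to\infty$. We run no new experiments and make no claim about neural networks.

## 2. Background and Related Work

### 2.1 Schedules on quadratics

Step decay is optimal up to logarithms [2], and Eigencurve removes the logarithm for skewed spectra [3]. Li et al. [4] optimise over schedules in a continuous model that describes the loss up to constants. Colomban, Bach and Schaipp [5] obtain exact asymptotics for constant and warmup-stable-decay schedules. All these schedules are fixed in advance. We borrow from [4] the use of cumulative step size as a clock, and our no-signal case is a finite-dimensional counterpart of their variational problem.

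### 2.2 Gradient diversity

Yin et al. [6] use diversity to study batch size. The closest predecessor of CWGD-Cosine is the rule of Yang, Sha and Hong [7]. They motivate inverse-variance steps from an upper bound and then substitute batch statistics for the true variances. Neither [1] nor [7] gives a lower bound over rules. We know of no earlier determination of the optimal loss for this class.

### 2.3 Location estimation

Subtracting from a sample mean its error as predicted by the residuals gives Pitman's estimator. Its relation to Fisher information is classical [8], and Proposition 3.2 and Appendix B.1 use standard arguments of this kind. Corollary 4.4(ii) is in the tradition of the characterisations of normality by Geary [9] and Kagan, Linnik and Rao [10].

Stochastic approximation can reach the Fisher bound by transforming gradients nonlinearly [11]. Our rules cannot transform the gradient, and they never observe the batch mean that they multiply.

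### 2.4 Balancing

Keeping a running vector sum small is the idea behind herding [12] and the example ordering of GraB [13]. The link between balancing weights and regression adjustment comes from survey calibration [14]. We apply these ideas to step lengths, with a shifted iterate as in error-feedback analyses [15].

## 3. Diversity Signals

### 3.1 Definition

Let $f(x)=\frac12(x-x^*)^\top H(x-x^*)$ on $\mathbb R^d$, where $H\succ0$ has smallest eigenvalue $\mu$ and largest eigenvalue $L$. With batch size $B\ge2$, SGD runs

$$g_{t,i}=\nabla f(x_{t-1})+\varepsilon_{t,i},\qquad \bar g_t=\frac1B\sum_{i=1}^B g_{t,i},\qquad x_t=x_{t-1}-\eta_t\bar g_t .$$

**Standing assumption.** The $\varepsilon_{t,i}$ are i.i.d. with mean zero, finite covariance $\Sigma$, and density $e^{-U}$, where $U\in C^2$ and $\|\nabla^2U\|\le\Lambda$.

This covers Gaussian, logistic and finite-variance Student noise. Write $\mathcal I=\mathbb E[\nabla U\nabla U^\top]$ for the Fisher information. Let $\xi_t=\frac1B\sum_i\varepsilon_{t,i}$. The residuals $R_t=(g_{t,i}-\bar g_t)_{i\le B}=(\varepsilon_{t,i}-\xi_t)_{i\le B}$ do not depend on the iterate.

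**Definition 3.1.** A *diversity signal* $Z_t$ is a fixed measurable function of $R_t$. A *$Z$-rule* chooses $\eta_t\in[0,1/(2L)]$ from $Z_1,\dots,Z_t$ and an independent random seed. It may depend on $T$, $H$ and the noise law, but not on $x^*$. Set

$$\mathcal E_T(Z)=\inf_{Z\text{-rules}}\ \sup_{\|x_0-x^*\|\le1}\mathbb E f(x_T).$$

The constant signal $\varnothing$ gives schedules fixed in advance, and the richest signal is $R$. Between them lies

$$\mathrm{CWGD}=\frac{2}{B-1}\sum_{i=1}^B R_i^\top H^{-1}R_i ,$$

where we have dropped the time index. For any signal, define

$$m=\mathbb E[\xi\mid Z],\qquad C=\mathrm{Cov}(\xi\mid Z),\qquad q_s=\mathrm{tr}(He^{-2sH}C).$$

Here $m$ is the predictable error of a batch. The quantity $q_s$ is the cost of its remaining error when later steps have total length $s$.

### 3.2 Connection to Fisher information

**Proposition 3.2.** For every signal, $C\succeq cI$ almost surely, with $c=1/(B\Lambda)$. For every $M\succ0$,

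$$\mathbb E\frac1{\mathrm{tr}(MC)}\le\frac{B}{\mathrm{tr}(M\mathcal I^{-1})}.$$

*Proof.* Given $R$, the vector $\xi$ has density proportional to $u\mapsto\exp(-\sum_iU(u+R_i))$, with finite second moment almost surely. Put $\psi=\sum_i\nabla U(\varepsilon_i)$. Since $\nabla U$ grows at most linearly, integration by parts gives

$$\mathbb E[\psi\mid R]=0,\qquad \mathbb E[\xi\psi^\top\mid R]=I,\qquad \mathbb E[\psi\psi^\top\mid R]=\sum_i\mathbb E[\nabla^2U(\varepsilon_i)\mid R]\preceq B\Lambda I .$$

In particular, $\mathcal I=\mathbb E\nabla^2U\succ0$. Let $\mathcal J=\mathbb E[\psi\psi^\top\mid Z]$. Then $\mathbb E[(\xi-m)\psi^\top\mid Z]=I$, so Cauchy–Schwarz gives $C\succeq\mathcal J^{-1}\succeq cI$. It also gives

$$\mathrm{tr}(M\mathcal I^{-1})^2=\mathbb E[(\xi-m)^\top M\mathcal I^{-1}\psi\mid Z]^2\le\mathrm{tr}(MC)\,\mathrm{tr}(\mathcal I^{-1}M\mathcal I^{-1}\mathcal J).$$

Divide by $\mathrm{tr}(MC)$ and use $\mathbb E\mathcal J=B\mathcal I$. ∎

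## 4. Main Theoretical Results

**Theorem 4.1 (Exact value of a signal).** For $\theta\in\mathbb R^d$ and $s\ge0$, let $a_\theta(s)$ be the unique real solution of

$$\mathbb E\left[\frac{\big(a_\theta(s)+\theta^\top e^{-sH}m\big)_+^2}{q_s}\right]=1 .$$

Then

$$\lim_{T\to\infty}T\,\mathcal E_T(Z)=\mathcal V(Z):=\frac12\left(\max_{\theta\in\mathbb R^d}\int_0^\infty a_\theta(s)\,ds\right)^2. \tag{1}$$

The limit is unchanged if the rule sees all of $Z_1,\dots,Z_T$ before its first step. Moreover,

$$\int_0^\infty\big(\mathbb E\,q_s^{-1}\big)^{-1/2}ds\ \le\ \sqrt{2\mathcal V(Z)}\ \le\ \int_0^\infty(\mathbb E\,q_s)^{1/2}ds. \tag{2}$$

*Proof.* Appendix A contains the full argument. Each $\theta$ gives a lower bound that holds simultaneously for all step sequences. Convex duality produces batch weights that match the best $\theta$ and have zero total bias. A small feedback correction to those weights reduces the accumulated predictable error to $o(T^{-1/2})$. ∎

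**Remark 4.2 (Reading the formula).** The weights in the proof approximate multiples of $(a_\theta(s)+\theta^\top e^{-sH}m)_+/q_s$. The denominator favours reliable batches, and $\theta$ prices the bias this can cause. That bias cannot be ignored: with a fixed multiplier $w(Z)$, the mean update vanishes at $x^*-H^{-1}\mathbb E[wm]/\mathbb E[w]$.

For $M\succeq0$, define

$$\Psi(M)=\frac12\left(\int_0^\infty\sqrt{\mathrm{tr}(He^{-2sH}M)}\,ds\right)^2 .$$

This function is continuous, strictly increasing in the semidefinite order, and homogeneous of degree one.

**Theorem 4.3 (The ceiling, and CWGD's share of it).**

(i) For every signal and every $B$,
$$\Psi(\mathcal I^{-1})\le B\,\mathcal V(Z)\le\Psi(B\,\mathbb EC)\le\Psi(\Sigma)=B\,\mathcal V(\varnothing).$$

(ii) As $B\to\infty$, $\ B\,\mathcal V(R)\to\Psi(\mathcal I^{-1})$.

(iii) Suppose $\mathbb E\|\varepsilon\|^4<\infty$. Put $N(\varepsilon)=\varepsilon^\top H^{-1}\varepsilon$ and $\chi=\mathbb E[\varepsilon N(\varepsilon)]$. As $B\to\infty$,
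$$B\,\mathcal V(\mathrm{CWGD})\to\Psi\!\left(\Sigma-\frac{\chi\chi^\top}{\mathrm{Var}\,N(\varepsilon)}\right).$$

*Proof.* Part (i) follows from (2), Proposition 3.2 and $\mathbb EC=\Sigma/B-\mathbb E[mm^\top]$. For the constant signal, the two sides of (2) coincide. Parts (ii) and (iii) are proved in Appendix B. ∎

Call $G(Z)=\mathcal V(\varnothing)/\mathcal V(Z)$ the *gain* of a signal.

**Corollary 4.4.** Let $H$ be diagonal, and let the noise have i.i.d. coordinates with variance $\sigma^2$ and Fisher information $\iota$.

(i) Every signal satisfies $1\le G(Z)\le\sigma^2\iota$, and $G(R)\to\sigma^2\iota$ as $B\to\infty$.

(ii) For each $B\ge2$, $G(\mathrm{CWGD})=1$ if and only if the noise is Gaussian.

(iii) For symmetric noise with finite fourth moment, $G(\mathrm{CWGD})\to1$ as $B\to\infty$.

*Proof.* For (i), use $\Sigma=\sigma^2I$, $\mathcal I=\iota I$ and homogeneity. For (iii), symmetry gives $\chi=0$. Part (ii) is proved in Appendix B.3. ∎

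The ceiling does not involve $H$:

| Noise | Gaussian | Logistic | Student $t_3$ | Student $t_\nu$, $\nu>2$ |
|---|---|---|---|---|
| $\sigma^2\iota$ | $1$ | $\pi^2/9$ | $2$ | $\frac{\nu(\nu+1)}{(\nu-2)(\nu+3)}$ |

**Remark 4.5 (Two comparisons).** Against the best fixed schedule, no diversity signal delivers a factor that grows without bound in $\kappa$. In the Gaussian model of [1], none delivers any gain.

On the other hand, for $H=\lambda I$ we have $\Psi(\Sigma)=\frac12\mathrm{tr}(H^{-1}\Sigma)$, the constant of Polyak–Ruppert averaging [16]. So for every non-Gaussian law in Corollary 4.4, the last iterate of a suitable CWGD-rule strictly beats averaged SGD on that objective.

## 5. Balanced SGD: Algorithm and Features

The rule behind Theorem 4.1 knows the noise law. The following rule needs only a feature $u_t=\varphi(R_t)\in\mathbb R^k$ with

$$\|u\|\le1,\qquad\mathbb Eu=0,\qquad\Omega:=\mathbb E[uu^\top]\succeq\lambda_uI\succ0 .$$

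Under symmetric noise, every bounded odd $\varphi$ has mean zero.

### 5.1 Full algorithm

> **Algorithm 1 (Balanced SGD).** Fix $\gamma>0$ and $\delta\in(0,\frac12)$. Set $D_0=0$ and read $0/\|0\|$ as $0$. For $t=1,\dots,T$:
>
> 1. Draw a batch and compute $\bar g_t$ and $u_t$.
> 2. Set $\omega_t=1-\delta\,\langle D_{t-1}/\|D_{t-1}\|,\,u_t\rangle$.
> 3. Set $D_t=D_{t-1}+\omega_tu_t$ and $x_t=x_{t-1}-\gamma\omega_t\bar g_t$.

The conditional mean of $\omega_t$ is $1$, so the average learning rate is unchanged. For the analysis only, put

$$A=\mathbb E[\xi u^\top]\Omega^{-1},\qquad\zeta=\xi-Au,\qquad\sigma_u^2=\mathbb E\|\zeta\|^2\le\mathrm{tr}(\Sigma)/B .$$

**Theorem 5.1.** Let $f$ be any $L$-smooth function bounded below, and let $\gamma\le\delta/(2L)$. Then

$$\frac{1-2\delta}{T}\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{f(x_0)-\inf f}{\gamma T}+\frac{(1+\delta)^2L\gamma\,\sigma_u^2}{2}+\frac{32L^2\gamma^2\|A\|^2}{\delta^3\lambda_u^2}.$$

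For small $\delta$ and $\gamma\propto T^{-1/2}$, this is to leading order the usual SGD bound, with $\mathrm{tr}(\Sigma)/B$ replaced by $\sigma_u^2$.

*Proof.* Let $a=\delta\lambda_u/8$ and $\phi(D)=\cosh(a\|D\|)$, so that $\|\nabla^2\phi\|\le a^2\phi$. An increment of $D$ has norm at most $2$ and conditional mean $-\delta\Omega D/\|D\|$. Taylor's theorem, $e^{2a}\le2$ and $\sinh\ge\cosh-1$ on $[0,\infty)$ give

$$\mathbb E[\phi(D_t)\mid\text{past}]\le\phi(D_{t-1})-8a^2(\phi(D_{t-1})-1)+4a^2\phi(D_{t-1}).$$

By induction $\mathbb E\phi(D_t)\le2$. Hence $\mathbb E\|D_t\|^2\le2/a^2=128/(\delta\lambda_u)^2$.

Put $\tilde x_t=x_t+\gamma AD_t$ and $h_t=\nabla f(x_{t-1})$. Then $\tilde x_t=\tilde x_{t-1}-\gamma\omega_t(h_t+\zeta_t)$. Since $\mathbb E\zeta=0$ and $\mathbb E[\zeta u^\top]=0$, the vector $\omega_t(h_t+\zeta_t)$ has conditional mean $h_t$. Its conditional second moment is at most $(1+\delta)^2(\|h_t\|^2+\sigma_u^2)$. Smoothness and Young's inequality give

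$$\langle\nabla f(\tilde x_{t-1}),h_t\rangle\ge(1-\delta)\|h_t\|^2-\frac{L^2\gamma^2\|A\|^2\|D_{t-1}\|^2}{4\delta}.$$

Insert these bounds into the descent inequality for $f(\tilde x_t)$, use $L\gamma(1+\delta)^2/2\le\delta$, and sum over $t$. ∎

### 5.2 Features for an unknown symmetric law

Fix a dense sequence $v_1,v_2,\dots$ in the space of residuals, with all terms nonzero and distinct up to sign.

**Proposition 5.2.** For every symmetric noise law satisfying the standing assumption, the features $u=k^{-1/2}(\sin\langle v_j,R\rangle)_{j\le k}$ meet the conditions above, and

$$\limsup_{B\to\infty}\ \lim_{k\to\infty}B\sigma_u^2\le\mathrm{tr}(\mathcal I^{-1}).$$

*Proof.* The residuals have a positive even density, so the sines are centred and linearly independent in $L^2$. If an odd $L^2$ function is orthogonal to all of them, its product with this density has zero Fourier transform. The sines therefore span a dense subspace of the odd functions.

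The function $\mathbb E[\xi\mid R]$ is odd, so $\sigma_u^2\downarrow\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(\xi\mid R)$ as $k\to\infty$. Now apply (7) from Appendix B.1. ∎

## 6. Comparison with Experiments

The experiments in [1] use Gaussian noise, for which diversity has no value, yet they show a consistent improvement. The next result accounts for it.

Write CWGD-Cosine as $\eta_t=\gamma_tW_t$, where

$$\gamma_t=\eta_{\max}\cos^2\frac{\pi t}{2T},\qquad W_t=\frac1{1+\alpha\,\mathrm{CWGD}_t/\mathrm{CWGD}_0},\qquad 0<\eta_{\max}\le\frac1{2L}.$$

Condition on $\mathrm{CWGD}_0$ and put $w_j=\mathbb EW_t^j$.

**Proposition 6.1.** Under $\mathcal N(0,\sigma^2I)$ noise, as $T\to\infty$,

$$\frac{\text{expected loss of plain cosine}}{\text{expected loss of CWGD-Cosine}}\to\frac{w_1^{5/3}}{w_2}\le w_1^{-1/3}.$$

The fixed schedule $w_1\gamma_t$ attains the ratio $w_1^{-1/3}$.

*Proof.* Gaussian residuals are independent of the batch mean. The noise contribution to the loss along an eigenvalue $\lambda$ is therefore

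$$\frac{\lambda\sigma^2w_2}{2B}\sum_t\gamma_t^2\prod_{j>t}(1-2\lambda w_1\gamma_j+\lambda^2w_2\gamma_j^2).$$

Each factor lies in $[0,e^{-\lambda w_1\gamma_j}]$, so the initial error decays exponentially.

Put $t=T-uT^{2/3}$ and $c_1=\pi^2\eta_{\max}/4$. Then $T^{2/3}\gamma_t$ lies in $[\eta_{\max}u^2,c_1u^2]$ and tends to $c_1u^2$. By dominated convergence, $T^{2/3}$ times the sum over $t$ tends to

$$\int_0^\infty c_1^2u^4e^{-2\lambda w_1c_1u^3/3}\,du\ \propto\ w_1^{-5/3}.$$

Each contribution thus scales as $w_2w_1^{-5/3}$. Finally $w_2\ge w_1^2$, with equality for a constant multiplier. ∎

At $d=50$ and $B=16$, CWGD is concentrated, so $W_t\approx1/(1+\alpha)$. The predicted ratio is then approximately $(1+\alpha)^{1/3}$, for every $\kappa$.

| $\alpha$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| $(1+\alpha)^{1/3}$ | 1.077 | 1.145 | 1.205 | 1.260 |
| Ratio from Table 2 of [1] | 1.082 | 1.155 | 1.220 | 1.281 |

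Table 1 of [1] reports $1.25,\ 1.26,\ 1.26,\ 1.26$ for $\kappa=5,10,20,50$, against the predicted $2^{1/3}\approx1.26$.

## 7. Limitations

**1. Additive noise.** If the noise law depends on the iterate, diversity can also reveal where the iterate is. Our lower bound does not cover that case.

**2. Knowledge of the law.** The rule attaining (1) uses the noise law. Algorithm 1 with odd features needs only symmetry, but we do not claim that it attains (1).

**3. Order of limits.** We take $T\to\infty$ before $B\to\infty$. One scalar per step must balance many coordinates, so the horizon needed may grow quickly with the dimension or the number of features.

## 8. Discussion

In Corollary 4.4, curvature sets the loss of the best fixed schedule, while the shape of the noise sets the ceiling on further improvement.

The results also suggest what a better signal should measure. CWGD is an even function of the residuals, so under symmetric noise it says nothing about the direction of the error. Odd statistics do, and at large batch size they suffice for the whole gain.

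## 9. Conclusion

Formula (1) gives the value of any within-batch diversity signal for choosing learning rates on a quadratic with additive noise. Fisher information bounds this value, and scalar steps attain the bound as the batch grows. The next question is whether a similar formula holds for state-dependent noise.

## Appendix A. Complete Proof of Theorem 4.1

Throughout, $K$ denotes a constant independent of $t$ and $T$. Put $e_t=x_t-x^*$ and

$$P_t=\prod_{j=t+1}^T(I-\eta_jH),\qquad p_t=\prod_{j=t+1}^T(1-\mu\eta_j),$$

$$b=\sum_t\eta_tP_tm_t,\qquad V=\sum_t\eta_t^2\,\mathrm{tr}(HP_t^2C_t).$$

Given the seed and all signals, the steps are fixed and the $\xi_t$ are independent, with means $m_t$ and covariances $C_t$. Hence

$$2\,\mathbb Ef(x_T)=\mathbb E\big[\|P_0e_0-b\|_H^2+V\big], \tag{3}$$

where $\|x\|_H^2=x^\top Hx$. This also holds for rules that see future signals.

### Step 1: A uniform law of large numbers

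Fix $\theta$. Let $\mathcal Q$ be the compact cube of matrices that act as a scalar in $[0,1]$ on each eigenspace of $H$, and as $1$ on the eigenspace of $\mu$. For $Q\in\mathcal Q$, Proposition 3.2 gives $\mathrm{tr}(HQ^2C)\ge c\mu$. The function

$$(a,Q)\mapsto\mathbb E\frac{(a+\theta^\top Qm)_+^2}{\mathrm{tr}(HQ^2C)}$$

is therefore finite and continuous. In $a$ it rises from $0$ to $\infty$, strictly wherever it is positive. It equals $1$ at a unique point $\hat a(Q)$, which is continuous in $Q$ and hence bounded. By scaling,

$$a_\theta(s)=e^{-\mu s}\,\hat a\big(e^{-s(H-\mu I)}\big).$$

So $a_\theta$ is well defined, continuous and integrable.

Let $F(Q,Z)=(\hat a(Q)+\theta^\top Qm)_+^2/\mathrm{tr}(HQ^2C)$. It has mean $1$, is continuous in $Q$, and is at most $K(1+\|m\|^2)$. We claim that almost surely

$$\limsup_{T\to\infty}\ \sup_{Q_1\preceq\dots\preceq Q_T}\frac1T\sum_{t=1}^TF(Q_t,Z_t)\le1. \tag{4}$$

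Given $\tau>0$, dominated convergence lets us divide $\mathcal Q$ into finitely many boxes, each with $\mathbb E\sup_{Q\in\text{box}}F\le1+\tau$. A monotone sequence occupies each box during one interval of times. By the strong law, the centred sums of $\sup_{Q\in\text{box}}F(Q,Z_t)$ are $o(T)$, uniformly over intervals in $[1,T]$. Sum over boxes and let $\tau\to0$ along a sequence to get (4).

### Step 2: The lower bound

Average (3) over two opposite unit eigenvectors $e_0$ for $\mu$. This gives $2T\mathcal E_T\ge\mathbb E\Gamma_T$, where

$$\Gamma_T=T\min_{\eta\in[0,1/(2L)]^T}\big(\mu p_0^2+\|b\|_H^2+V\big).$$

Fix an outcome satisfying (4), and a subsequence along which $\Gamma_T$ tends to its lower limit. We may assume that limit is finite. For the minimising steps,

$$p_0\to0,\qquad b\to0,\qquad\sum_t\eta_t^2p_t^2\le V/(c\mu)\to0 .$$

The matrices $Q_t=P_t/p_t$ form an increasing sequence in $\mathcal Q$. By Cauchy–Schwarz,

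$$\sum_t\eta_tp_t\,\hat a(Q_t)+\theta^\top b\le\Big(V\sum_tF(Q_t,Z_t)\Big)^{1/2}. \tag{5}$$

Since $p_t-p_{t-1}=\mu\eta_tp_t$, the points $p_t$ partition $[p_0,1]$ with mesh tending to zero.

If $p_t\ge\tau$, then $\sum_{j>t}\eta_j^2\le\tau^{-2}\sum_j\eta_j^2p_j^2\to0$. Using $|\log(1-x)+x|\le x^2$ on $[0,\frac12]$, we get $Q_t-p_t^{H/\mu-I}\to0$ uniformly over these $t$. The indices with $p_t<\tau$ contribute at most $K\tau$ in absolute value to the first sum in (5). That sum therefore converges to

$$\frac1\mu\int_0^1\hat a(p^{H/\mu-I})\,dp=\int_0^\infty a_\theta(s)\,ds .$$

By (4) and (5), $\liminf\Gamma_T\ge(\int a_\theta)_+^2$ almost surely. Fatou's lemma gives, for every $\theta$,

$$\liminf_{T\to\infty}2T\mathcal E_T\ge\Big(\int_0^\infty a_\theta\Big)_+^2. \tag{6}$$

### Step 3: Duality

A *weight* is a function $w(Z)$ with mean $1$ that is bounded between two positive constants. A *plan* is a family of weights $(w_s)_{s\ge0}$ that is piecewise constant in $s$, has finitely many pieces, and equals $1$ from some point on. Define

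$$J(w)=\int_0^\infty\sqrt{\mathbb E[w_s^2q_s]}\,ds,\qquad\beta(w)=\int_0^\infty e^{-sH}\,\mathbb E[w_sm]\,ds,$$

and $J_*(y)=\inf\{J(w):\beta(w)=y\}$. Plans form a convex set, $J$ is convex, and $\beta$ is linear. So $J_*$ is finite and convex on the range of $\beta$.

For any plan $w$ and small $\tau>0$, the family $1-\tau(w-1)$ is a plan, and $\beta$ maps it to $-\tau\beta(w)$. Hence $0$ lies in the relative interior of the range, and $J_*$ has a subgradient $\theta^*$ there. This means

$$J_*(0)\le J(w)-\theta^{*\top}\beta(w)\quad\text{for every plan }w.$$

Fix $s$. Let $h=(a_{\theta^*}(s)+\theta^{*\top}e^{-sH}m)_+$, $n=\mathbb E[h/q_s]$ and $w^*=h/(nq_s)$. Since $\mathbb E[h^2/q_s]=1$,

$$\sqrt{\mathbb E[w^{*2}q_s]}=\frac1n=a_{\theta^*}(s)+\theta^{*\top}e^{-sH}\,\mathbb E[w^*m].$$

Replace $w^*$ by $\min(w^*,k)+1/k$, normalised to mean $1$. This is a weight. By dominated convergence, the two outer expressions then differ by an arbitrarily small amount for large $k$. By continuity, the same weight works in a neighbourhood of $s$.

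Cover a long interval $[0,S]$ by finitely many such neighbourhoods, and use the weight $1$ beyond $S$, where both $\sqrt{\mathbb Eq_s}$ and $a_{\theta^*}$ decay exponentially. We obtain

$$J_*(0)\le\int_0^\infty a_{\theta^*} .$$

Steps 4–6 will show that $\limsup2T\mathcal E_T\le J_*(0)^2$.

### Step 4: Balancing

**Lemma A.1.** Let $w$ be a weight and $0<\delta\le\inf w$. Put $y_t=(1,m_t)\in\mathbb R^{d+1}$, $\bar y=\mathbb E[wy]$, $D_0=0$, and

$$\omega_t=w(Z_t)-\delta\,\mathrm{sign}\langle D_{t-1},y_t\rangle,\qquad D_t=D_{t-1}+\omega_ty_t-\bar y .$$

Then $\mathbb E\|D_t\|^2=o(t)$.

*Proof.* The process stays in the linear span of the support of $y$. On that space $D\mapsto\mathbb E|\langle D,y\rangle|$ is a norm, so it is at least $c_0\|D\|$ for some $c_0>0$. The increments $X_t=D_t-D_{t-1}$ satisfy

$$\|X_t\|\le K\|y_t\|,\qquad\mathbb E[\langle D_{t-1},X_t\rangle\mid\text{past}]\le-\delta c_0\|D_{t-1}\|.$$

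Expanding $\|D_t\|^2$ and summing gives $\sum_{j<t}\mathbb E\|D_j\|\le Kt$.

Now let $\phi(D)=(\|D\|-r)_+^2$. Its gradient is $2$-Lipschitz and is a nonnegative multiple of $D$, so its conditional expected increment is always at most $K$. When $\|D_{t-1}\|\le r/2$, we have the better bound $\phi(D_t)\le\|X_t\|^2\mathbf 1\{\|X_t\|>r/2\}$. The conditional mean of this is at most some $\tau_r$, where $\tau_r\to0$ as $r\to\infty$.

By Markov's inequality, $\sum_{j<t}\Pr(\|D_j\|>r/2)\le Kt/r$. Hence $\mathbb E\phi(D_t)\le t(\tau_r+K/r)$, with $K$ independent of $r$. Since $\|D\|^2\le2r^2+2\phi(D)$ and $r$ is arbitrary, the lemma follows. ∎

### Step 5: The rule

Fix $\tau\in(0,1)$ and a plan with $\beta(w)=0$. Choose $S$ so that $w_s=1$ beyond $S$ and $e^{-2\mu S}\le\tau^2$. Choose $0=s_0<\dots<s_k=S$ so that $w_s=w_j$ on $(s_{j-1},s_j)$. Put

$$\ell_j=s_j-s_{j-1},\qquad v_j^2=\mathbb E[w_j^2q_{s_{j-1}}].$$

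By refining the partition, we can ensure $\tilde J:=\sum_j\ell_jv_j\le J(w)+\tau$.

Set $n_j=\lfloor(1-\tau)T\ell_jv_j/\tilde J\rfloor$ and $n_0=T-\sum_{j\ge1}n_j\ge\tau T$. The rule has two phases.

* For the first $n_0$ steps, use $\eta_t=1/(\mu t+2L)$.
* Then run blocks $j=k,k-1,\dots,1$. Block $j$ has $n_j$ steps $\eta_t=\gamma_t\omega_t$, with $\gamma_t=\ell_j/n_j$. The multiplier $\omega_t$ comes from Lemma A.1, restarted with weight $w_j$ and $\delta=\tau\inf w_j$.

In the second phase, $0\le\eta_t\le(1+\tau)\gamma_tw_j(Z_t)\le K/T$. So this is a $Z$-rule for large $T$.

Write $\bar y_t=(1,\bar m_t)$ for the target $\bar y$ of the block containing $t$. Lemma A.1 gives

$$\Delta_t:=\sum_{n_0<i\le t}(\eta_iy_i-\gamma_i\bar y_i),\qquad\max_t\mathbb E\|\Delta_t\|^2=o(1/T).$$

### Step 6: The loss of the rule

Apply (3) to the second phase, with starting error $e_{n_0}$. We bound its three parts.

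*Starting error.* The first-phase contraction factors telescope, giving

$$\mathbb E\|e_{n_0}\|^2\le\frac{4L^2+n_0\mathbb E\|\xi\|^2}{(\mu n_0+2L)^2}.$$

The second-phase steps are independent of $e_{n_0}$, and their sum tends to $S$ in probability. Hence

$$\limsup T\,\mathbb E\|P_{n_0}e_{n_0}\|_H^2\le\tau L\,\mathbb E\|\xi\|^2/\mu^2 .$$

*Predictable error.* Starting from zero at time $n_0$, define

$$b_t=(I-\eta_tH)b_{t-1}+\eta_tm_t,\qquad\bar b_t=(I-\gamma_tH)\bar b_{t-1}+\gamma_t\bar m_t .$$

Then $b_T=b$. The second recursion is a deterministic Euler scheme, and $\bar b_T=\beta(w)+O(1/T)=O(1/T)$. Subtracting the recursions gives

$$b_T-\bar b_T=\sum_t\Xi_t(\Delta_t-\Delta_{t-1}),\qquad\Xi_t=P_t\,[\,-H\bar b_{t-1}\ \ \ I\,].$$

On every outcome, $\|\Xi_t\|\le K$ and $\|\Xi_{t+1}-\Xi_t\|\le K/T$. Summation by parts yields

$$\|b_T-\bar b_T\|\le K\|\Delta_T\|+\frac KT\sum_t\|\Delta_t\| .$$

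Therefore $\mathbb E\|b\|^2=o(1/T)$.

*Variance.* For $t$ in block $j$, we have $\sum_{i>t}\eta_i\ge s_{j-1}-\|\Delta_T-\Delta_t\|$. Also $0\preceq P_t\preceq\exp(-H\sum_{i>t}\eta_i)$, and both matrices are functions of $H$. So

$$\mathrm{tr}(HP_t^2C_t)\le q_{s_{j-1}}(Z_t)+K\,\mathrm{tr}(C_t)\min(1,\|\Delta_T-\Delta_t\|).$$

The last term has mean $o(1)$ uniformly in $t$, because the $\mathrm{tr}(C_t)$ are integrable and identically distributed. Thus

$$\limsup T\,\mathbb EV\le(1+\tau)^2\lim T\sum_j\frac{\ell_j^2v_j^2}{n_j}=\frac{(1+\tau)^2}{1-\tau}\,\tilde J^2 .$$

Let $\tau\to0$ and then minimise over plans with $\beta(w)=0$. This gives $\limsup2T\mathcal E_T\le J_*(0)^2$.

Together with (6) and Step 3, this proves (1), with the maximum attained at $\theta^*$ and $\sqrt{2\mathcal V}=J_*(0)$. The choices $\theta=0$ and $w\equiv1$ give (2). ∎

## Appendix B. Large Batches and the Gaussian Case

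### B.1 Proof of Theorem 4.3(ii)

Let $h(R)=\frac1B\sum_i\nabla U(R_i)$ and $\psi=\sum_i\nabla U(\varepsilon_i)$. Then

$$h(R)=\frac\psi B-A_B\xi,\qquad A_B=\frac1B\sum_i\int_0^1\nabla^2U(\varepsilon_i-r\xi)\,dr .$$

The Hessian $\nabla^2U$ is bounded and continuous, and $\xi\to0$ in probability. Exchangeability and the law of large numbers therefore give $A_B\to\mathcal I$ in probability, with $\|A_B\|\le\Lambda$. Since $B\|\xi\|^2$ is uniformly integrable,

$$\xi+\mathcal I^{-1}h(R)=\mathcal I^{-1}\psi/B+o_{L^2}(B^{-1/2}).$$

Conditional expectation is the best predictor, so

$$B\,\mathbb E\,\mathrm{Cov}(\xi\mid R)\preceq\mathcal I^{-1}+o(1)I. \tag{7}$$

Part (i) of the theorem completes the proof. ∎

### B.2 Proof of Theorem 4.3(iii)

We use the multivariate form of Prokhorov's theorem (see [17]): for i.i.d. vectors with finite nonsingular covariance, if some partial sum has a density, then the central limit theorem holds in total variation.

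The sum of two copies of $(\varepsilon,N(\varepsilon))$ has a density, because the map $(x,x')\mapsto(x+x',N(x)+N(x'))$ has full rank when $x\ne x'$. Hence the pair

$$X_B=\sqrt B\,\xi,\qquad Y_B'=B^{-1/2}\sum_i\big(N(\varepsilon_i)-\mathbb EN\big)$$

converges in total variation to a Gaussian pair $(X,Y)$, with

$$\mathrm{Cov}(X\mid Y)=M:=\Sigma-\chi\chi^\top/\mathrm{Var}\,N .$$

CWGD is an invertible affine function of $Y_B=Y_B'-N(X_B)/\sqrt B$. By Scheffé's lemma, this shear changes the limiting Gaussian law by $o(1)$ in total variation. So the density $\phi_B$ of $(X_B,Y_B)$ converges in $L^1$ to the density $\phi$ of $(X,Y)$. Since $\mathbb E\|X_B\|^2=\mathbb E\|X\|^2$, we also have $\int(1+\|x\|^2)|\phi_B-\phi|\to0$.

Consequently the functions

$$k_0(y)=\int\phi_B\,dx,\qquad k_1(y)=\int x\,\phi_B\,dx,\qquad k_2(y)=\int xx^\top\phi_B\,dx$$

converge in $L^1(dy)$ to their Gaussian counterparts. The matrix $BC\,k_0=k_2-k_1k_1^\top/k_0$ has norm at most $\mathrm{tr}\,k_2$. Generalised dominated convergence, applied along almost everywhere convergent subsequences, gives $\mathbb E\|BC-M\|\to0$.

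Since $BC\succeq\Lambda^{-1}I$, both $\mathbb E[Bq_s]$ and $(\mathbb E[(Bq_s)^{-1}])^{-1}$ tend to $\mathrm{tr}(He^{-2sH}M)$. Both are at most $\mathrm{tr}(He^{-2sH}\Sigma)$. The result follows from (2) and dominated convergence. ∎

### B.3 Proof of Corollary 4.4(ii)

Gaussian noise has $\sigma^2\iota=1$, so its gain is $1$. Conversely, suppose $G(Z)=1$ for $Z=\mathrm{CWGD}$.

*Reduction to one coordinate.* Theorem 4.3(i) and strict monotonicity of $\Psi$ force $m=0$. Then $\theta$ plays no role in (1), and both inequalities in (2) are equalities. By the equality case of Jensen's inequality and continuity in $s$, each $q_s$ is almost surely constant.

Distinct exponentials are linearly independent, so $\sum_{k:H_{kk}=\lambda}C_{kk}$ is constant for each eigenvalue $\lambda$. Permuting coordinates within an eigenspace preserves both the noise law and $Z$, so the terms of this sum are equal. Writing $X_1,\dots,X_B$ for the first coordinates of the noise vectors, we obtain

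$$\mathbb E[\bar X\mid Z]=0,\qquad\mathbb E[\bar X^2\mid Z]=\sigma^2/B .$$

Let $S=\sum_i(X_i-\bar X)^2$. Then $Z$ is a positive multiple of $S$ plus a nonnegative variable independent of $(X_1,\dots,X_B)$. Multiply the two identities by $e^{-rZ}$, take expectations and cancel the independent factor. Uniqueness of Laplace transforms gives

$$\mathbb E[\bar X\mid S]=0,\qquad\mathbb E[\bar X^2\mid S]=\sigma^2/B. \tag{8}$$

*All moments are finite.* Suppose $\mathbb EX_1^{2k}<\infty$. By (8), $\mathbb E[\bar X^2S^k]=(\sigma^2/B)\,\mathbb ES^k<\infty$. For fixed $X_2,\dots,X_B$, the product $\bar X^2S^k$ is a polynomial of degree $2k+2$ in $X_1$ with positive leading coefficient. Fubini's theorem gives $\mathbb EX_1^{2k+2}<\infty$, and induction gives all moments.

*The moments are Gaussian.* Write any $n\ge3$ as $2k+j$ with $k\ge1$ and $j\in\{1,2\}$. By (8),

$$\mathbb E[\bar X^jS^k]=\mathbb E[\bar X^j]\,\mathbb E[S^k].$$

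On the left, $\mathbb EX_1^n$ appears with coefficient $B^{1-j}(1-1/B)^k>0$. Every other term on either side involves only lower moments. These equations therefore determine all moments from the first two.

The law $\mathcal N(0,\sigma^2)$ satisfies the same equations and is determined by its moments. Hence $X_1$ is Gaussian. ∎
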